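# Using Short Labels to Approximate Network Least-Squares Problems After Any Number of Row Deletions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct and analyze labels for least-squares problems in which every row measures the difference of two of the $n$ unknowns. We assume that the underlying graph is connected, and that the number of rows, the weights, their reciprocals, and the integer measurements are polynomially bounded. For $1/n\le\epsilon\le1/2$, a randomized polynomial-time algorithm gives each row and each unknown a label of $\epsilon^{-2}n^{o(1)}$ bits. Suppose that a set $F$ of rows is then dropped and a set $T$ of unknowns is fixed at arbitrary values. The labels of $F$ and $T$ alone determine the new minimal sum of squares to within a factor $1\pm\epsilon$. Neither the label length nor the error depends on $|F|$ or $|T|$. For each $T$, the guarantee holds with high probability for all $F$ at once. In particular, one set of labels approximates every effective resistance under every set of edge failures. The same theory gives $n^{o(1)}$-bit labels that approximate all distances, or all maximum flows, to within a factor $n^{o(1)}$ under every set of edge failures. With three nonzeros per row, labels of $\Omega(\sqrt n)$ bits can be necessary.

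## 1. Introduction

This paper shows that the effect of downdating a network least-squares problem can be computed, to a small relative error, from a little information stored with each dropped row. In a network problem each row is a weighted difference of two unknowns, so the normal matrix is a graph Laplacian. Throughout, the graph is connected and the data are polynomially bounded (Definition 3.1).

Avron, Ng and Toledo [4] analyzed how a factorization can be reused after rows are added or dropped, or after unknowns are fixed in a what-if scenario. A change of rank $k$ can produce $k$ runaway eigenvalues, and each may cost an iteration over the entire problem. We ask how much of the problem has to be consulted at all.

For networks, $\epsilon^{-2}\exp(O(\sqrt{\log n\log\log n}))$ bits per modified row or unknown suffice, for any $1/n\le\epsilon\le1/2$. These bits are computed before the modification is known. From them a decoder recovers the minimal sum of squares, as a function of the values of the fixed unknowns, to within a factor $1\pm\epsilon$ (Theorem 5.2). The dropped rows may be chosen by an adversary who has seen the labels. The set of fixed unknowns must be independent of the random choices, or belong to a polynomially large family that is, such as the family of all pairs.

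The method is not tied to the 2-norm. For every $p\in[1,\infty]$ and every integer $1\le r\le\log n$, labels of $n^{O(1/r)}(\log n)^{O(r)}$ bits approximate the least $p$-norm of a flow between any two vertices, under any edge failures, to within a factor $(\log n)^{O(r)}$ (Theorem 5.3). The cases $p=1$ and $p=\infty$ are shortest paths and maximum flows. In the earlier short distance labels that we know of, either the length or the approximation factor grows polynomially with the number of failures.

The obstacle is cancellation. When the dropped rows nearly form a cut, the answer depends on the inverse of a nearly singular matrix, so approximating its entries is not enough. We separate the problem into sparse factors, which carry all the cancellation and are stored exactly, and a dense matrix that tolerates additive error. The dense matrix can then be sampled.

Our results concern label length and accuracy. Preprocessing takes polynomial time, and we make no claim that it is practical.

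## 2. Background

### 2.1. Downdating and What-If Scenarios

Let $P$ be the orthogonal projector onto $\operatorname{null}(A^T)$. The effect of dropping a set $F$ of $k$ rows from $A$ is governed by the inverse of the submatrix $P_{FF}$. Direct modification methods form such a matrix with $k$ solves; see Heath [10] for the case of added rows. The method of [4] uses the old factor as a preconditioner instead, and needs at most $k+1$ iterations in exact arithmetic.

When nothing is dropped, the random projection of Spielman and Srivastava [18] gives vertex labels of $O(\epsilon^{-2}\log n)$ numbers that approximate all effective resistances. A projection can also approximate $P_{FF}$, but it needs dimension $k$ merely to preserve the rank.

### 2.2. Fault-Tolerant Labels

Dory and Parter [6] gave randomized labels of $O(\log^3n)$ bits that decide connectivity under any number of edge failures. They also gave distance labels of $\tilde O(n^{1/r})$ bits with approximation factor $O(r|F|)$. Haeupler, Long, Roeyskoe and Saranurak [9] obtained a factor $s$, independent of the number of failures, with labels of $\tilde O(f^4n^{O(s^{-1/4})})$ bits when $|F|\le f$. Our distance labels remove the dependence on $f$, although they do not reach a constant factor.

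The closest work in technique is that of Long, Pettie and Saranurak [12]. They obtain deterministic connectivity labels of $O(\log^2n)$ bits from a cycle basis in which every edge lies on few cycles; such bases go back to Freedman and Hastings [8]. Their decoder solves a linear system built from the basis cycles that meet $F$. We use this idea too. Connectivity depends only on the span of the cycles, whereas we must also control the norms of the coefficients.

### 2.3. Routing and Sampling

We use Räcke's hierarchical decompositions [13], the hypercube routing of Valiant and Brebner [20], and randomized rounding [16]. Räcke and Schmid [14] placed hypercubes inside the clusters of such a decomposition. Englert and Räcke [7] passed from congestion to other $p$-norms by averaging routings. Sampling the entries of a matrix is due to Achlioptas and McSherry [1], and storing each entry with one of its two indices is the device of Kannan, Naor and Rudich [11].

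## 3. Preliminaries

Graphs are undirected, may have parallel edges, and have no loops. Each edge is given an arbitrary orientation. Column $e$ of the incidence matrix $B$ is $\mathbf 1_{\text{head}(e)}-\mathbf 1_{\text{tail}(e)}$. We identify a path with its signed edge vector. For a matrix $M$, we denote by $|M|$ the matrix of absolute values. Powers of vectors and inequalities between vectors are entrywise.

**Definition 3.1.** A *network problem* is $\min_x\|Ax-b\|_2$ with $A=WB^T$ and $b=W\beta$. Here $B$ is the incidence matrix of a connected graph with $n\ge5$ vertices and $m\le n^\kappa$ edges, $W=\operatorname{diag}(w_e)$ with $n^{-\kappa}\le w_e\le n^\kappa$, and $\beta$ is an integer vector with $\|\beta\|_\infty\le n^\kappa$. The exponent $\kappa$ is a constant.

**Definition 3.2.** For a set $F$ of edges and a set $T$ of vertices, the *what-if function* is
$$\varphi_{F,T}(c)=\min\Big\{\sum_{e\notin F}(Ax-b)_e^2\;:\;x_T=c\Big\}.$$
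A *demand* is a vector $d$ on the vertices whose entries sum to zero. Its cost is
$$\operatorname{cost}_p(d,F)=\min\{\|g\|_p:\ A^Tg=d,\ g_F=0\},$$
which is infinite if no such $g$ exists. We write $q(d)=\operatorname{cost}_2(d,\emptyset)^2=d^T(A^TA)^+d$.

A *labeling scheme* assigns a bit string to every edge and vertex. Its decoder is deterministic and sees only the labels of the nonempty set $F\cup T$ and the numbers in the query.

"With high probability" means with probability at least $1-n^{-C}$, for any constant $C$ fixed in advance. Hidden constants may depend on $C$ and $\kappa$. Preprocessing time counts expected real arithmetic operations. A number is *short* if it is a dyadic rational with $(\log n)^{O(1)}$ bits.

We use three known theorems. The first is due to Räcke [13], with polynomial-time constructions in [5, 15]; see [2] for recent improvements.

**Theorem 3.3.** *Given a connected capacitated graph with $\nu\ge2$ vertices, one can find in polynomial time a rooted tree of vertex sets, called clusters, with the following properties. The root is the whole vertex set, the children of a cluster partition it, the leaves are singletons, and the height is $O(\log\nu)$. If a set of commodities sends across the boundary of each cluster at most the capacity of that boundary, then it can be routed fractionally with congestion $O(\log^4\nu)$.*

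The second is the localization theorem of Schild, Rao and Srivastava [17].

**Theorem 3.4.** *If $A=WB^T$ for a graph with $n$ vertices and positive weights, then $\|\,|AA^+|\,\|_2=O(\log^2n)$. Hence $P=I-AA^+$ satisfies $\|\,|P|\,\|_2=O(\log^2n)$.*

The third consists of the matrix Chernoff and Bernstein inequalities [19].

**Theorem 3.5.** *Let $M_i$ be independent random matrices of order $\nu$.*

1. *If $0\preceq M_i\preceq I$ and $\sum\mathbb EM_i\succeq\mu I$, then $\sum M_i\succeq(\mu/2)I$ except with probability at most $\nu e^{-\mu/8}$.*
2. *Suppose that $\mathbb EM_i=0$, that $\|M_i\|_2\le a$, and that $\sum\mathbb EM_iM_i^T$ and $\sum\mathbb EM_i^TM_i$ have norm at most $\sigma^2$. Then $\|\sum M_i\|_2\le t$ except with probability at most $2\nu\exp(-t^2/(2\sigma^2+2at/3))$.*

## 4. Sparse Splittings

This section writes every flow as a part determined by its demand plus a circulation. Both parts are combinations of fixed flows, and every edge meets few of these flows.

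**Definition 4.1.** A *splitting* of a graph is a tuple of matrices $(X,Z,Y,H)$ such that
$$BY=0,\qquad I=XZB+YH .$$
It is *$s$-sparse* if every row of $[X\ \ Y]$ and every column of $Z$ has at most $s$ nonzeros. It has *congestion* $\alpha$ for the capacity vector $u$ if
$$(|X|\,|ZB|+|Y|\,|H|)\,u\le\alpha u .$$

### 4.1. Replacing Light Edges

Low congestion does not imply sparsity, because an edge of large capacity can carry a great many small flows. We therefore raise the unit of capacity in stages, by a factor $K$ each time.

Let $G$ be a graph on a vertex set $V$, not necessarily connected. Its capacities $u_e\ge1$ are powers of two, and $\|u\|_1\le\tau$ for some $\tau\ge2$. Let $K\ge2$ be a power of two and put $k_e=\min(u_e,K)$. An edge is *heavy* if $u_e\ge K$, and *light* otherwise.

**Lemma 4.2.** *For some $\lambda=O(\log^6\tau)$ one can construct, in time polynomial in $\tau$, $K$ and $|V|$, a graph $G^\circ$ on a superset of $V$ and matrices $S$ and $R$, as follows. The edges of $G^\circ$ are the heavy edges, with their capacities, and virtual edges with integer capacities between $1$ and $K$. Let $B^\circ$ and $u^\circ$ be its incidence matrix and capacities, and let $J$ extend vectors on $V$ by zeros.*

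1. *$B^\circ S=JB$ and $BR=UB^\circ$, for a matrix $U$ with $UJ=I$. Both $S$ and $R$ map every heavy edge to itself, and $S$ maps light edges to flows on virtual edges.*
2. *$|S|u\le\lambda u^\circ$, $\ |R|u^\circ\le\lambda u$, and $\|u^\circ\|_1\le\lambda\|u\|_1$.*
3. *The row of $S$ for a virtual edge $a$ has at most $\lambda u^\circ_a$ nonzeros. For every edge $e$ of $G$, the virtual edges $a$ with $R_{ea}\ne0$ have total capacity at most $\lambda Kk_e$.*
4. *If $u_a^\circ<K$, then row $a$ of $S$ is $\pm\mathbf 1_{C(a)}^TB$ for a set $C(a)\subseteq V$. Each vertex lies in at most $\lambda$ of these sets.*

*The entries of $S$ and $R$ are multiples of $1/K$ in $[-1,1]$.*

*Proof.* Replace every edge $e$ by $k_e$ *copies* of capacity one. Apply Theorem 3.3 to each component of the resulting graph that has an edge. We may assume that every internal cluster has at least two children. The trees have height $O(\log\tau)$.

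For a cluster $C$, let $\partial C$ be the set of inner ends of the copies that leave $C$. The *pins* of an internal cluster $C$ are the elements of the disjoint union of $\partial D$ over its children $D$. They include $\partial C$. Let $n_C\ge1$ be their number.

*The virtual graph.* Give an internal cluster $C$ a set of $\lceil n_C/K\rceil$ new vertices, called *hubs*. Each hub has $K$ slots, and we fill the slots of $C$ with its pins in cyclic order. The only hub of a leaf $\{v\}$ is $v$, with all $K$ slots located at $v$. The column of $U$ for a hub is the average of the unit vectors of the vertices at which its slots are located. An isolated vertex is mapped to itself. Thus $UJ=I$.

Join the hubs of each non-root cluster $C$ to the hubs of its parent by *links*. If $|\partial C|<K$, use one link of capacity $|\partial C|$. Otherwise use $\lceil|\partial C|/K\rceil$ links of capacity $K$. The total is at most $2|\partial C|$.

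When $C$ is internal, attach its links to distinct hubs of $C$. At the parent, attach each link to the hub that has so far received the least capacity from the children. The links that a cluster receives from its children average at most $2K$ per hub, so no hub receives more than $3K$. Every hub of an internal cluster therefore meets links of total capacity at most $4K$.

If $C$ has at least two hubs, let $2^\ell$ be their number rounded up to a power of two. Map the $\ell$-dimensional cube onto the hubs, at most two-to-one. Every cube edge whose ends have distinct images gives a virtual edge of capacity $K$. These edges have total capacity at most $2\ell n_C$. An end of a copy is a pin of $O(\log\tau)$ clusters, so $\|u^\circ\|_1=O(\log^2\tau)\|u\|_1$.

*The matrix $S$.* Route each copy of a light edge along the tree path between its ends. It passes from a cluster $C$ to the parent, or back, exactly when it leaves $C$. We can therefore assign the copies to links without exceeding any link capacity.

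Inside an internal cluster, the route must connect two hubs. Choose a preimage of each in the cube, and connect both to a uniformly random cube vertex by correcting coordinates in order. Each cube vertex starts at most $4K$ of these half-routes. An edge in direction $i$ can be used from $2^i$ starting vertices, and from each with probability $2^{-i}$. Its expected load is thus at most $4K$. By the Chernoff bound, with probability at least $1/2$ all loads are $O(K+\log\tau)$. We repeat until they are, and erase loops.

Column $e$ of $S$, for a light edge $e$, is the average of the routes of its $k_e=u_e$ copies. This gives Claims 1–3 for $S$.

A virtual edge of capacity less than $K$ is the only link of a cluster $C$ with $|\partial C|<K$. No heavy edge leaves $C$, and every copy that leaves $C$ uses this link. This proves Claim 4.

*The matrix $R$.* For each virtual edge $a$, create $K$ commodities of size $u_a^\circ/K$. The $i$th joins the $i$th slots of the two ends of $a$.

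We claim that, through the slots of one internal cluster $C$, each pin is an end of commodities of total size $O(\log\tau)$. If $n_C\ge K$, a pin fills at most two slots, and each slot has total size at most $4+2\ell$. If $n_C<K$, there is one hub, and its edges have total capacity at most $2n_C$. A pin then fills at most $2K/n_C$ slots, each of total size at most $2n_C/K$.

Now fix a non-root cluster $D$ and a commodity with exactly one end in $D$. Let $C$ own the slot at that end. There are two cases.

- If $C\subseteq D$, the other end can lie outside $D$ only if $C=D$ and the commodity belongs to a link from $D$ to its parent. Such commodities have total size at most $2|\partial D|$.
- If $C\supsetneq D$, the pin in the slot belongs to a copy that leaves the child of $C$ containing $D$. The pin therefore belongs to $\partial D$. Summing over the ancestors $C$ gives total size $O(\log^2\tau)|\partial D|$.

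By Theorem 3.3, the commodities can be routed on the copies with congestion $O(\log^6\tau)$. Every commodity has size at most one. Choosing one path for each at random, according to its fractional routing, preserves this bound up to a constant with probability at least $1/2$. Again we repeat until it does.

Column $a$ of $R$ is the average of the $K$ paths of $a$, with each copy identified with its edge. Then $BR=UB^\circ$. The paths that use copies of $e$ have total size $O(\log^6\tau)k_e$, and $k_e\le u_e$. This bounds $|R|u^\circ$. Every $a$ with $R_{ea}\neq0$ contributes at least $u^\circ_a/K$ to that total, which completes Claim 3. ∎

### 4.2. Splittings for Given Capacities

We now apply the lemma recursively. The virtual edges that survive a stage all have capacity exactly $K$, so they have unit capacity in the next stage. For this reason the factor $K$ in the sparsity does not compound.

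**Theorem 4.3.** *Let $\tau=n^{O(1)}$ and let $1\le r\le\log n$ be an integer. A graph on $n$ vertices whose capacities $u_e\ge1$ are powers of two, with $\|u\|_1\le\tau$, has an $s$-sparse splitting of congestion $\alpha$, where*
$$s=n^{O(1/r)}(\log n)^{O(r)},\qquad\alpha=(\log n)^{O(r)} .$$
*Its dimensions are polynomial, its entries are short, and it can be found in polynomial time.*

*Proof.* Take $\lambda\ge1$ from Lemma 4.2, and a power of two $K$ with $\lambda\tau^{1/r}<K\le2\lambda\tau^{1/r}$. Apply the lemma.

Mark with the subscript $0$ the blocks of $B^\circ$, $S$ and $R$ that belong to edges of capacity less than $K$. Mark the other blocks with a prime. Let $G'$ consist of these other edges, with capacities $u'=u^\circ/K$. The new capacities are powers of two, they are at least one, and $\|u'\|_1\le(\lambda/K)\|u\|_1$. After $r$ such steps the total capacity is below one, so no edges remain. A graph without edges has an empty splitting.

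By Claim 4, $S_0=Z_0B$ for a matrix $Z_0$ with at most $\lambda$ nonzeros per column. Hence
$$B'S'=JB-B_0S_0=DB,\qquad\text{where } D=J-B_0Z_0 .$$
The matrix $D$ has at most $1+2\lambda$ nonzeros per column. Given a splitting $(X',Z',Y',H')$ of $G'$, define
$$X=[\,R_0\ \ R'X'\,],\quad Z=\begin{bmatrix}Z_0\\Z'D\end{bmatrix},\quad Y=[\,I-RS\ \ R'Y'\,],\quad H=\begin{bmatrix}I\\H'S'\end{bmatrix}.$$
We have $B(I-RS)=B-UJB=0$ and $BR'Y'=UB'Y'=0$. Also,
$$XZB+YH=R_0S_0+(I-RS)+R'(X'Z'B'+Y'H')S'=I .$$
So this is a splitting of $G$.

If the splitting of $G'$ has congestion $\alpha'$, then Claim 2 shows that the new one has congestion at most $1+2\lambda^2+\lambda^2\alpha'$. If $Z'$ has at most $z'$ nonzeros per column, then $Z$ has at most $\lambda+(1+2\lambda)z'$.

For the rows, assume inductively that row $a$ of $[X'\ \ Y']$ has at most $\min(u'_a,K)\,s'$ nonzeros. We count the nonzeros in row $e$ of $[X\ \ Y]$ using Claim 3.

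- The block $R_0$ has at most $\lambda Kk_e$.
- The block $I-RS$ has at most $1+\lambda^2Kk_e$.
- At most $\lambda k_e$ virtual edges of $G'$ have $R_{ea}\ne0$. Each has $u'_a=1$, so each contributes at most $s'$ to $R'[X'\ \ Y']$.
- If $e$ is heavy, its own row contributes at most $Ks'=k_es'$.

The total is at most $k_e\big(3\lambda^2K+(\lambda+1)s'\big)$, which continues the induction.

After $r$ steps the three recurrences give $\alpha\le(2\lambda)^{O(r)}$ and $s\le K^2(2\lambda)^{O(r)}$. Every block is a product of $O(r)$ matrices of polynomial dimensions whose entries are dyadic with $O(\log n)$ bits. Its entries are therefore short. ∎

### 4.3. From Capacities to Norms

We return to the network problem. Fix $r$, and fix $1\le p\le\log_2m$.

Given a splitting and positive diagonal matrices $\Delta_1,\Delta_2$, replace $(X,Z,Y,H)$ by
$$(W^{-1}X\Delta_1^{-1},\ \ \Delta_1Z,\ \ W^{-1}Y\Delta_2^{-1},\ \ \Delta_2HW).$$
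We call the result a *scaled splitting* and reuse the same letters for it. It satisfies
$$A^TY=0,\qquad I=\Phi\Psi,\qquad\text{where }\ \Phi=[X\ \ Y],\quad\Psi=\begin{bmatrix}ZA^T\\H\end{bmatrix}.\tag{4.1}$$

A nonnegative matrix $M^\sharp$ is a *majorant* of $M$ if $(|M|v)^p\le M^\sharp v^p$ for all $v\ge0$. A product of majorants is a majorant of the product. By convexity, an average of majorants is a majorant of the average. The largest column sum of $M^\sharp$ bounds $\|\,|M|\,\|_p^p$. If $\theta>0$ and $|M|\theta\le y$ with $y>0$, then Jensen's inequality shows that
$$M^\sharp_{ij}=y_i^{p-1}|M_{ij}|\,\theta_j^{1-p}\tag{4.2}$$
is a majorant.

**Lemma 4.4.** *For some $\gamma=(\log n)^{O(r)}$ one can compute in polynomial time a list of $s$-sparse scaled splittings with the following properties. The entries of $W\Phi$ and $Z$ are short. Each $\Phi$ has a majorant with column sums at most $1$. Each $\Psi$ has a majorant such that, for a uniformly random member of the list, every column sum has expectation at most $\gamma^p$.*

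*Proof.* Let $\pi$ be a probability vector on the edges. Choose powers of two $u_e$ so that $\theta_e=u_e/w_e$ satisfies
$$\pi_e+1/m\le\theta_e^p<2^p(\pi_e+1/m).$$
After multiplication by a common power of two, these capacities meet the hypotheses of Theorem 4.3. Scale the resulting splitting. Discard every index for which the column of $\Phi$ or the row of $\Psi$ vanishes. Put $a=|\Psi|\theta$. The congestion bound says that $|\Phi|a\le\alpha\theta$. By (4.2), we may take
$$\Phi^\sharp_{ei}=(\alpha\theta_e)^{p-1}|\Phi_{ei}|\,a_i^{1-p},\qquad\Psi^\sharp_{ie}=a_i^{p-1}|\Psi_{ie}|\,\theta_e^{1-p}.$$
Doubling the $i$th scale factor divides column $i$ of $\Phi^\sharp$ by $2^p$. Choose the scale factors to be powers of two that put all column sums of $\Phi^\sharp$ in $(2^{-p},1]$. These factors and their reciprocals are short.

Let $\sigma_e$ be the sum of column $e$ of $\Psi^\sharp$. Then
$$\sum_e\theta_e^p\sigma_e=\sum_ia_i^p\le2^p\sum_{e,i}\Phi^\sharp_{ei}a_i^p=2^p\sum_e(\alpha\theta_e)^{p-1}(|\Phi|a)_e\le(2\alpha)^p\sum_e\theta_e^p .$$
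The right side is at most $\Lambda=2(4\alpha)^p$. Thus $\sum_e\pi_e\sigma_e\le\Lambda$, and $\sigma_e\le m\Lambda$ for every $e$.

Repeat this construction $j=\lceil m\ln m\rceil$ times. In each round let $\pi_e$ be proportional to $\exp(\Sigma_e/(m\Lambda))$, where $\Sigma_e$ is the sum of the earlier values of $\sigma_e$. Since $e^t\le1+2t$ on $[0,1]$, the sum of these exponentials grows by a factor of at most $1+2/m$ per round. At the end, $\Sigma_e/(m\Lambda)\le\ln m+2j/m$. Hence $\Sigma_e/j\le3\Lambda\le(24\alpha)^p$, and we take $\gamma=24\alpha$. ∎

Draw $N=\lceil C'\gamma^2\log n\rceil$ independent members $(X_t,Z_t,Y_t,H_t)$ of the list, where $C'$ is a large constant. Put
$$\mathcal X=[X_1\ \cdots\ X_N],\qquad\mathcal Y=[Y_1\ \cdots\ Y_N].$$
By (4.1) and Lemma 4.4, for every demand $d$,
$$A^TX_tZ_td=d,\qquad A^T\mathcal Y=0,\qquad\|X_t\|_p\le1,\qquad\|\,|\mathcal X|\,\|_p,\ \|\,|\mathcal Y|\,\|_p\le N.\tag{4.3}$$

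One random splitting represents a given circulation well, but not all circulations. The first claim below shows that the sample represents all of them. This is what allows $F$ to be adversarial.

**Lemma 4.5.** *The following claims hold.*

1. *With high probability, we can compute a matrix $\mathcal H$ with $\|\,|\mathcal H|\,\|_p\le2\gamma^2$ such that $\mathcal Y\mathcal Hg=g$ for all $g\in\operatorname{null}(A^T)$.*
2. *For each demand $d$, with high probability some $t$ has $\|Z_td\|_p\le2\gamma\operatorname{cost}_p(d,\emptyset)$.*
3. *Let $p=2$ and fix $T$. With high probability, every demand $d$ supported on $T$ is a sum of demands $d_t$ supported on $T$ such that $\sum_t\|Z_td_t\|_2^2\le q(d)$.*

*Proof.* Let $Q=\mathbb E[YH]$, the average over the whole list. Every $YH$ maps into $\operatorname{null}(A^T)$ and is the identity there, so the same is true of $Q$. The matrix $Q^\sharp=\mathbb E[\Phi^\sharp\Psi^\sharp]$ is a majorant of $Q$ with column sums at most $\gamma^p$.

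Column $e$ of $\Psi_t^\sharp Q^\sharp$ has expected sum at most $\gamma^{2p}$. With probability at least $1-m2^{-N}$, every $e$ has an index $t(e)$ for which this sum is at most $2\gamma^{2p}$. Let $I_t$ be the diagonal projector onto $\{e:t(e)=t\}$, and let $\mathcal H$ have block rows $H_tQI_t$. It has a majorant with column sums at most $2\gamma^{2p}$. The columns of $Q$ lie in $\operatorname{null}(A^T)$, so
$$\mathcal Y\mathcal H=\sum_tY_tH_tQI_t=\sum_tQI_t=Q .$$
This proves Claim 1.

Let $g$ attain $\operatorname{cost}_p(d,\emptyset)$. The vector $Z_td$ is a block of $\Psi_tg$, so
$$\mathbb E\|Z_td\|_p^p\le\gamma^p\operatorname{cost}_p(d,\emptyset)^p.\tag{4.4}$$
Claim 2 follows from Markov's inequality and independence.

Claim 3 is trivial for $|T|\le1$. Otherwise choose a basis of the demands supported on $T$ that is orthonormal for $q$. Let $G_t$ be the matrix of the form $\|Z_td\|_2^2$ in this basis. By (4.3), $G_t\succeq I$, and by (4.4), $\mathbb EG_t\preceq\gamma^2I$. Inversion is operator convex, so $\mathbb EG_t^{-1}\succeq\gamma^{-2}I$. Theorem 3.5 gives $\sum_tG_t^{-1}\succeq I$ with high probability. The minimum of $\sum_td_t^TG_td_t$ subject to $\sum_td_t=d$ is $d^T(\sum_tG_t^{-1})^{-1}d$, which is then at most $q(d)$. ∎

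## 5. Labeling Schemes

### 5.1. Labels for Least-Squares Problems

The splittings distort norms by a factor $(\log n)^{O(r)}$. To remove this distortion we store a sample of a correcting matrix. The following lemma is proved in the Appendix.

**Lemma 5.1.** *Let $\Gamma$ be symmetric of order $\nu$, with $\|\,|\Gamma|\,\|_2\le\rho$, and let $0<\delta\le1\le\rho$. One can find in polynomial time a matrix $M$ with $O(\rho^2\delta^{-2}\log2\nu)$ nonzeros in every row such that $\|\Gamma-M-M^T\|_2\le\delta$. Its entries are dyadic with $O(\log(2\nu\rho/\delta))$ bits.*

We can now prove the main result.

**Theorem 5.2.** *Given a network problem and $1/n\le\epsilon\le1/2$, a randomized polynomial-time algorithm assigns to every edge and vertex a label of*
$$\epsilon^{-2}\exp\big(O(\sqrt{\log n\log\log n})\big)$$
*bits. From the labels of $F\cup T$, in time polynomial in their total length, the decoder computes a quadratic function $\tilde\varphi_{F,T}$. For each set $T$, with high probability,*
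$$(1-\epsilon)\,\varphi_{F,T}(c)\le\tilde\varphi_{F,T}(c)\le(1+\epsilon)\,\varphi_{F,T}(c)$$
*holds simultaneously for all edge sets $F$ and all $c\in\mathbb R^T$.*

*Proof.* Use Section 4.3 with $p=2$. Assume that Claims 1 and 3 of Lemma 4.5 hold. Neither event depends on $F$ or $c$.

For a demand $d$ supported on $T$, let $z=z(d)$ be the vector $(Z_td_t)_t$ for the decomposition in Claim 3 that minimizes $\|z\|_2$. It is linear in $d$, and it can be computed from the columns of the $Z_t$ indexed by $T$. It satisfies
$$A^T\mathcal Xz=d,\qquad\|z\|_2^2\le q(d).$$

*A saddle-point formula.* Dropping a row is the same as making its right-hand side free. Let $y$ range over the vectors supported on $F$, and put $h=b-y$. Then
$$\varphi_{F,T}(c)=\min_y\Big(\|Ph\|_2^2+\min_{x_T=c}\|A(x-A^+h)\|_2^2\Big).$$
Extend $c$ by zeros. By Lagrange duality, the inner minimum equals
$$E(y)=\max_d\ \big(2d^T(c-A^+h)-q(d)\big),$$
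where $d$ ranges over the demands supported on $T$. So $\varphi_{F,T}(c)=\min_y\max_d\mathcal L(y,d)$, with
$$\mathcal L=\|Ph\|_2^2+2d^T(c-A^+h)-q(d).$$

Put $\eta=\mathcal Y^Th$ and $\xi=(z,\eta)$. From $\mathcal Y\mathcal HP=P$ we get $Ph=P\mathcal H^T\eta$. From $A^T\mathcal Xz=d$ we get
$$d^TA^+h=h^T(I-P)\mathcal Xz,\qquad q(d)=\|\mathcal Xz\|_2^2-\|P\mathcal Xz\|_2^2 .$$
Substituting these identities gives
$$\mathcal L=2d^Tc-2h^T\mathcal Xz+\xi^T\Gamma\xi,\tag{5.1}$$
where $\Gamma$ is the symmetric matrix of the form
$$\xi^T\Gamma\xi=\|P(\mathcal Xz+\mathcal H^T\eta)\|_2^2-\|\mathcal Xz\|_2^2 .$$
This matrix does not depend on the query. By Theorem 3.4, (4.3) and Lemma 4.5,
$$\|\,|\Gamma|\,\|_2\le(N+2\gamma^2)^2\,\|\,|P|\,\|_2+N^2=:\rho=(\log n)^{O(r)} .$$

*The error.* Apply Lemma 5.1 with $\delta=\epsilon/(2N^2)$, and put $\tilde\Gamma=M+M^T$. Let $\tilde{\mathcal L}$ be (5.1) with $\tilde\Gamma$ in place of $\Gamma$, and define
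$$\tilde\varphi_{F,T}(c)=\min_y\max_d\tilde{\mathcal L}(y,d).$$
Because $P\mathcal Y=\mathcal Y$, we have $\|\eta\|_2=\|\mathcal Y^TPh\|_2\le N\|Ph\|_2$. Therefore
$$|\tilde{\mathcal L}-\mathcal L|\le\delta\|\xi\|_2^2\le\tfrac\epsilon2\big(q(d)+\|Ph\|_2^2\big).$$
Multiplying $q$ by a positive constant divides the maximum $E(y)$ by that constant. Hence, for every $y$,
$$\big(1-\tfrac\epsilon2\big)\|Ph\|_2^2+\frac{E(y)}{1+\epsilon/2}\ \le\ \max_d\tilde{\mathcal L}\ \le\ \big(1+\tfrac\epsilon2\big)\|Ph\|_2^2+\frac{E(y)}{1-\epsilon/2}.$$
Both $\|Ph\|_2^2$ and $E(y)$ are nonnegative. Minimizing over $y$ proves the stated bounds.

The function $\tilde{\mathcal L}$ is quadratic and strictly concave in $d$. Its maximum is a nonnegative quadratic in $(y,c)$. So both extrema are attained, and two block eliminations produce $\tilde\varphi_{F,T}$.

*The labels.* The label of an edge $e$ contains row $e$ of $W[\mathcal X\ \ \mathcal Y]$. The label of a vertex $v$ contains column $v$ of every $Z_t$. Each label thus names at most $Ns$ coordinates of $\xi$.

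Put $\xi_0=(0,\mathcal Y^Tb)$. For each coordinate $i$ that it names, a label also contains row $i$ of $M$, the number $(\tilde\Gamma\xi_0)_i$, and, if $i$ is a coordinate of $z$, the number $(\mathcal X^Tb)_i$. Finally, every label contains $\xi_0^T\tilde\Gamma\xi_0$.

Write $y=Wy'$, where $y'$ is again free on $F$. The vector $\xi_1=(z,-(W\mathcal Y)^Ty')$ is supported on the coordinates named by the labels of $F\cup T$, and $\xi=\xi_0+\xi_1$. Thus
$$\tilde{\mathcal L}=2d^Tc-2(\mathcal X^Tb)^Tz+2y'^TW\mathcal Xz+\xi_0^T\tilde\Gamma\xi_0+2\xi_1^T\tilde\Gamma\xi_0+2\xi_1^TM\xi_1 .$$
These labels determine every term. Since $b=W\beta$, all the stored numbers are short. They are stored exactly, and the decoder works in rational arithmetic.

A label has $Ns\rho^2\delta^{-2}(\log n)^{O(1)}=\epsilon^{-2}n^{O(1/r)}(\log n)^{O(r)}$ bits. Taking $r$ of order $\sqrt{\log n/\log\log n}$ completes the proof. ∎

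### 5.2. Labels for Other Norms

For other values of $p$ we use the splittings without a correction.

**Theorem 5.3.** *Given a network problem, $p\in[1,\infty]$ and an integer $1\le r\le\log n$, a randomized polynomial-time algorithm assigns labels of $n^{O(1/r)}(\log n)^{O(r)}$ bits with the following property. For each demand $d$, with high probability and simultaneously for all $F$, the vector $d$ and the labels of $F$ and of the support of $d$ determine a value between*
$$\operatorname{cost}_p(d,F)\qquad\text{and}\qquad(\log n)^{O(r)}\operatorname{cost}_p(d,F).$$
*The decoder solves convex programs whose size is polynomial in the length of its input.*

*Proof.* For $p>\log_2m$, the $p$-norm on $\mathbb R^m$ is within a factor $2$ of the $\log_2m$-norm. So we may assume that $p\le\log_2m$.

Store the rows of $W[\mathcal X\ \ \mathcal Y]$ with the edges and the columns of the $Z_t$ with the vertices. The decoder returns $N\min_tv_t$, where
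$$v_t=\|Z_td\|_p+\min\{\|a\|_p:\ (X_tZ_td+\mathcal Ya)_F=0\}.$$
Only the coordinates of $a$ named by the labels of $F$ enter the constraints. The others are zero at the optimum.

For any feasible $a$, the vector $g=X_tZ_td+\mathcal Ya$ satisfies $A^Tg=d$ and $g_F=0$. By (4.3), $\operatorname{cost}_p(d,F)\le Nv_t$.

Conversely, suppose that the cost is finite, and let $g$ attain it. Take $t$ from Claim 2 of Lemma 4.5. Then
$$\|Z_td\|_p\le2\gamma\operatorname{cost}_p(d,\emptyset)\le2\gamma\|g\|_p.$$
The vector $g-X_tZ_td$ lies in $\operatorname{null}(A^T)$. By Claim 1, $a=\mathcal H(g-X_tZ_td)$ is feasible, and $\|a\|_p\le2\gamma^2(1+2\gamma)\|g\|_p$. The returned value is therefore $O(N\gamma^3)\|g\|_p$. ∎

## 6. Applications

All the applications assume the bounds of Definition 3.1.

### 6.1. What-If Scenarios with Updating

Suppose that we drop the rows $F$ and add arbitrary rows $Cx_T\approx f$ that involve only the unknowns in $T$. The new minimal sum of squares is
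$$\min_c\ \big(\varphi_{F,T}(c)+\|Cc-f\|_2^2\big).$$
On the event of Theorem 5.2, replacing $\varphi$ by $\tilde\varphi$ changes this value by a factor of at most $1\pm\epsilon$. The resulting minimizer $c$ extends to a solution whose sum of squares is within $(1+\epsilon)/(1-\epsilon)$ of the optimum.

The added rows need not be network rows. To change the weight or the measurement of a row, we put its ends in $T$, drop it, and add its new version.

### 6.2. Resistances, Distances and Cuts

Take $\beta=0$. Then $\varphi_{F,T}$ is the quadratic form of the Schur complement onto $T$ of the Laplacian of $G-F$, with conductances $w_e^2$. For $T=\{v,v'\}$, the value $\varphi_{F,T}(1,0)$ is the reciprocal of the effective resistance. A union bound over the pairs shows that one set of labels of $\epsilon^{-2}n^{o(1)}$ bits gives every effective resistance, under every set of edge failures, with relative error $O(\epsilon)$.

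Now let $d=\mathbf 1_v-\mathbf 1_{v'}$. Then $\operatorname{cost}_1(d,F)$ is the distance in $G-F$ for the lengths $1/w_e$. Likewise, $1/\operatorname{cost}_\infty(d,F)$ is the maximum flow, or minimum cut, for the capacities $w_e$. By Theorem 5.3 and the same union bound, each quantity has labels that are correct on all queries. A constant $r$ gives an arbitrarily small polynomial length and a polylogarithmic factor. Taking $r$ of order $\sqrt{\log n/\log\log n}$ makes both the length and the factor $n^{o(1)}$.

### 6.3. Removing Runaway Eigenvalues

Let $L=A^TA$, let $A_F$ consist of the dropped rows, and suppose that $G-F$ is connected. Then $P_{FF}$ is nonsingular, and the Woodbury formula gives
$$(L-A_F^TA_F)^+=L^++L^+A_F^T\,P_{FF}^{-1}A_FL^+ .$$
For $y$ supported on $F$ and $\xi=(0,\mathcal Y^Ty)$, we have $\xi^T\Gamma\xi=y^TPy$ and $\delta\|\xi\|_2^2\le\frac\epsilon2y^TPy$. So the labels of $F$ give $P_{FF}$ to within a spectral factor $1\pm\epsilon/2$.

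Substituting this approximation in the formula yields a preconditioner for which all determined generalized eigenvalues lie in $[1-\epsilon,1+\epsilon]$. With high probability this holds for every such $F$. Setting up the preconditioner requires no solves with $L$, and applying it requires two.

## 7. Limits on Label Length

The restriction to networks cannot be replaced by sparsity alone.

**Theorem 7.1.** *Consider least-squares problems with $n$ unknowns, entries in $\{0,\pm1\}$, and at most three nonzeros per row. Labels that approximate $\varphi_{F,T}$ to within any finite factor, for all $F$ and $T$ with $|F|=|T|=1$, need $\Omega(\sqrt n)$ bits in the worst case.*

*Proof.* Let $M$ be a $k$-by-$k$ matrix of zeros and ones. Use unknowns $x_i$, $y_{j,0}$ and $y_{j,i}$ for $1\le i,j\le k$, so that $n=k^2+2k$. Take the equations
$$x_i=0,\qquad y_{j,0}=0,\qquad y_{j,i}-y_{j,i-1}-M_{ji}x_i=0 .$$
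Drop the equation $x_i=0$ and fix $y_{j,k}=1$. The minimal sum of squares is zero exactly when $M_{ji}=1$. Thus $2k$ labels determine all $k^2$ bits of $M$. ∎

The dependence on $\epsilon$ in Theorem 5.2 is also necessary. When $F=\emptyset$, $\beta=0$ and $T$ is the whole vertex set, the $n$ vertex labels approximate every cut of the graph. Andoni et al. [3] proved that a sketch that does this to within $1\pm\epsilon$ needs $\Omega(n/\epsilon^2)$ bits in the worst case, for $\epsilon>n^{-1/2}$. In that range, the label length in Theorem 5.2 is optimal up to the factor $n^{o(1)}$.

## 8. Conclusions

This paper showed that, in a network problem with polynomially bounded data, downdating and what-if scenarios can be evaluated to relative error $\epsilon$ from $\epsilon^{-2}n^{o(1)}$ bits per modified row or unknown. The same splittings give coarser labels for distances and maximum flows, again with no dependence on the number of failures.

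Three questions remain open. We do not know whether the factor $n^{o(1)}$ can be made polylogarithmic, whether the labels can be built in nearly linear time, or whether one set of labels can serve all sets $T$ at once, as it serves all sets $F$.

## References

[1] D. Achlioptas and F. McSherry. Fast computation of low-rank matrix approximations. *Journal of the ACM*, 54(2), 2007.

[2] D. Agassy, D. Dorfman, and H. Kaplan. Improved tree sparsifiers in near-linear time. arXiv:2511.06574.

[3] A. Andoni, J. Chen, R. Krauthgamer, B. Qin, D. P. Woodruff, and Q. Zhang. On sketching quadratic forms. In *Proceedings of ITCS*, 2016.

[4] H. Avron, E. Ng, and S. Toledo. Using perturbed QR factorizations to solve linear least-squares problems. *SIAM Journal on Matrix Analysis and Applications*, 31(2):674–693, 2009.

[5] M. Bienkowski, M. Korzeniowski, and H. Räcke. A practical algorithm for constructing oblivious routing schemes. In *Proceedings of SPAA*, 2003.

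[6] M. Dory and M. Parter. Fault-tolerant labeling and compact routing schemes. In *Proceedings of PODC*, 2021.

[7] M. Englert and H. Räcke. Oblivious routing for the $L_p$-norm. In *Proceedings of FOCS*, 2009.

[8] M. Freedman and M. Hastings. Building manifolds from quantum codes. *Geometric and Functional Analysis*, 31, 2021.

[9] B. Haeupler, Y. Long, A. Roeyskoe, and T. Saranurak. A constant-approximation distance labeling scheme under polynomially many edge failures. arXiv:2604.01829, 2026.

[10] M. T. Heath. Some extensions of an algorithm for sparse linear least squares problems. *SIAM Journal on Scientific and Statistical Computing*, 3(2):223–237, 1982.

[11] S. Kannan, M. Naor, and S. Rudich. Implicit representation of graphs. *SIAM Journal on Discrete Mathematics*, 5(4):596–603, 1992.

[12] Y. Long, S. Pettie, and T. Saranurak. Deterministic edge-fault-tolerant connectivity labeling schemes with nearly optimal label size. arXiv:2609.09031, 2026.

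[13] H. Räcke. Minimizing congestion in general networks. In *Proceedings of FOCS*, 2002.

[14] H. Räcke and S. Schmid. Compact oblivious routing. In *Proceedings of ESA*, 2019.

[15] H. Räcke, C. Shah, and H. Täubig. Computing cut-based hierarchical decompositions in almost linear time. In *Proceedings of SODA*, 2014.

[16] P. Raghavan and C. D. Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. *Combinatorica*, 7(4):365–374, 1987.

[17] A. Schild, S. Rao, and N. Srivastava. Localization of electrical flows. In *Proceedings of SODA*, 2018.

[18] D. A. Spielman and N. Srivastava. Graph sparsification by effective resistances. *SIAM Journal on Computing*, 40(6):1913–1926, 2011.

[19] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4):389–434, 2012.

[20] L. G. Valiant and G. J. Brebner. Universal schemes for parallel communication. In *Proceedings of STOC*, 1981.

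## Appendix: Proof of Lemma 5.1

Let $v=\sum_{j\ge0}(|\Gamma|/2\rho)^j\mathbf 1$. Then $v>0$ and $|\Gamma|v\le2\rho v$. Order the indices so that $v_1\le\dots\le v_\nu$. Let $U$ be the upper triangle of $\Gamma$ with its diagonal halved, so that $\Gamma=U+U^T$.

Put $k=C\rho\delta^{-2}\log2\nu$ for a large constant $C$. Independently for each nonzero $U_{ij}$, set $M_{ij}=U_{ij}/p_{ij}$ with probability
$$p_{ij}=\min\{1,\ k|U_{ij}|\,v_j/v_i\},$$
and set $M_{ij}=0$ otherwise. The expected number of nonzeros in a row is at most $2\rho k$. By the Chernoff bound, all rows have $O(\rho k)$ nonzeros with probability at least $3/4$.

An entry with $p_{ij}=1$ contributes no error. For any other entry we have $v_i\le v_j$, and so
$$|M_{ij}-U_{ij}|\le\frac{v_i}{kv_j}\le\frac1k,\qquad\operatorname{Var}M_{ij}\le\frac{|U_{ij}|\,v_i}{kv_j}\le\frac{|U_{ij}|\,v_j}{kv_i}.$$
The first variance bound sums to at most $2\rho/k$ over column $j$. The second sums to at most $2\rho/k$ over row $i$.

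Apply the second part of Theorem 3.5 to the matrices $(M_{ij}-U_{ij})\mathbf 1_i\mathbf 1_j^T$, with $a=1/k$ and $\sigma^2=2\rho/k$. It gives $\|M-U\|_2\le\delta/4$ with probability at least $3/4$. We repeat the sampling until both events occur.

Finally, round the entries of $M$ to multiples of a power of two in $(\delta/8\nu,\ \delta/4\nu]$. This creates no nonzeros and changes $M$ by at most $\delta/4$ in norm. Hence $\|\Gamma-M-M^T\|_2\le\delta$. The entries have magnitude $O(\rho)$, which gives the bound on their length. ∎
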